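# When Arms Differ Only in Prevalence, Accuracy-Optimal Stopping Cannot Reverse a Treatment Effect, but Routing Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules that maximize the accuracy of language model labels can reverse an estimated treatment effect. We ask when this happens and how large a reversal can be. Labels are binary, each arm is optimized under its true law at common call prices, and calls may be arbitrarily dependent within a finite horizon. For a single stream of calls, two inequalities between the arm populations characterize when tuning by arm never lowers the effect. They hold whenever treatment only raises prevalence, so stopping cannot reverse such an effect. Once the provider also chooses which model to call, it can. For this case we prove that the released effect always exceeds $-\{1-1/(2\log 2)\}\approx-.279$, and that the constant is sharp. When the prevalences average one half, an effect can be reversed exactly when it is below $.2346\ldots$, and we give the worst released value of every such effect. Reversals are not confined to extremal constructions. If each record is assigned to one of two independently sampled models with complementary strengths, almost every such pair reverses some small effects at every sufficiently low price.

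## 1 Introduction

Suppose that a treatment raises the share of satisfied customers from 48 to 52 percent and changes nothing about how satisfied or dissatisfied customers write. A provider labels their comments with language models and, in each arm, buys the computation that maximizes accuracy net of its price. Can the labels show that the treatment did harm?

If both arms use one informative labeling rule, they cannot, because the effect is merely attenuated (Bross, 1954). Anonymous (2027) showed that stopping optimized by arm can reverse an effect. The arms in that construction differ in more than prevalence. In the accompanying experiments, reversals appeared only after records were reweighted within each class, and never in the natural design where only prevalence changes. This leaves open whether accuracy optimization can itself create the differential error that a reversal requires.

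The answer depends on what the provider controls. With one stream of calls, a higher prevalence can only move a label from zero to one. With a choice of models, a higher prevalence favors the model that finishes quickly on positive records. That model looks for proof that a record is positive and reports zero when it finds none. The arm with more positives therefore collects false negatives, while the other arm collects false positives.

Section 3 identifies exactly the pairs of arm populations for which optimal stopping orders the labels. For prevalences that average one half, it also bounds the optimization error needed to reverse an effect, with a sharp constant. Section 4 shows that routing reverses effects with two calls, and generically at low prices when each record stays with one model. Section 5 contains the main result: the sharp limit on reversal over all finite adaptive computations when arms differ only in prevalence. Both sharp constants come from one inequality, which restricts how unevenly an optimizer can spend on the two classes. Appendix A discusses earlier work, and the remaining appendices give the proofs.

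## 2 One interface for both arms

A raw state $Z$ takes finitely many values and determines a truth $X\in\{0,1\}$, with both truths possible. Its law in arm $d\in\{0,1\}$ is $P_d$, and both laws have full support. Write $\pi_d=P_d(X=1)$ and $\delta=\pi_1-\pi_0$.

An *interface* begins with a free report, which may be empty or may be a mandatory first call. At each history it then offers a finite menu of calls. Every call has a price $k>0$, measured in units of one labeling error. The law of an answer may depend on $Z$, the history, and the call, but not on the arm. Alphabets and depth are finite. This covers resampling, continued reasoning, changes of prompt, and choices among models. The interface is a *single stream* if no menu contains more than one call.

At any history, a policy $\sigma$ may buy a call or release a label $G\in\{0,1\}$, and it may randomize. Its loss and the optimal loss are
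$$L_d(\sigma)=P_d(G\ne X)+\mathbb E_d[\text{total price}],\qquad R_d=\min_\sigma L_d(\sigma).$$
Minimizing both losses maximizes pooled accuracy net of prices. If arm $d$ uses a policy $\sigma_d$ with label $G_d$, the released effect is
$$\Delta=P_1(G_1=1)-P_0(G_0=1).$$
We write $\Delta(\sigma)$ for the effect when both arms use $\sigma$.

Let $p_d(h)$ and $n_d(h)$ be the masses of positive and negative records that produce a history $h$ when its calls are made, and put $m_d=p_d+n_d$. Histories of zero mass are discarded. The unnormalized optimal loss from $h$ satisfies
$$R_d(h)=\min\Big\{p_d(h),\ n_d(h),\ \min_{\text{calls}}\Big[k\,m_d(h)+\sum_{h'}R_d(h')\Big]\Big\},\tag{1}$$
where $h'$ ranges over the outcomes of the call. A policy is optimal exactly when it takes minimizing actions at the histories it reaches. Uniqueness always refers to those histories.

**Prevalence shift.** The arms differ by a *prevalence shift* if $P_0(\cdot\mid X)=P_1(\cdot\mid X)$. The shift is *balanced* if $\pi_0+\pi_1=1$. Under a prevalence shift,
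$$\Delta(\sigma)=\delta J(\sigma),\qquad J(\sigma)=\Pr(G=1\mid X=1)-\Pr(G=1\mid X=0).$$
A policy that is optimal at a prevalence $\pi\in(0,1)$ has $J\ge0$, since its error lies between $(1-J)\min\{\pi,1-\pi\}$ and $\min\{\pi,1-\pi\}$.

*Reflection* means exchanging the arms and complementing truths and labels. It preserves $\delta$ and $\Delta$. Logarithms are natural, and $\gamma=1-\log2$.

## 3 When stopping preserves the order of the arms

Let $a_x$ and $b_x$ be the minimum and maximum of $P_1(z)/P_0(z)$ over states with truth $x$. The relevant condition is
$$\frac1{a_1}-\frac1{b_1}\le\frac1{b_0}-\frac1{a_1},\qquad b_0-a_0\le a_1-b_0.\tag{2}$$
Each inequality says that the spread of a density ratio within one class is at most its gap between the classes. On a single stream, two policies can be run on the same answers, so their labels can be compared path by path.

**Theorem 3.1** (Exact condition for ordered labels). *Fix $P_0$ and $P_1$. The following are equivalent.*

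*(a) Condition (2) holds.*

*(b) On every single stream with unique optima $\sigma_0,\sigma_1$, we have $G_0\le G_1$ almost surely.*

*(c) On every such stream, $\Delta\ge\max\{\Delta(\sigma_0),\Delta(\sigma_1)\}$.*

*If both inequalities in (2) are strict, then (b) and (c) hold for all optima, without uniqueness.*

Thus, under (2), any negative effect would remain if either policy were applied blindly to both arms. The condition does not depend on the horizon, the prices, or the answer laws. It is stronger than $a_1\ge b_0$, which orders the posteriors and suffices when the number of calls is fixed. The reason is that treatment may add positive records that consume calls without ever being recognized. A prevalence shift with $\delta>0$ has no spread within classes and satisfies (2) strictly.

**Corollary 3.2** (No reversal in the natural design). *Consider a single stream and a prevalence shift with $\delta>0$.*

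*(a) All optimal policies satisfy $\Delta\ge\Delta(\bar\sigma)\ge0$, where $\bar\sigma$ is any optimum for the pooled population.*

*(b) Let the shift be balanced, and let both arms take their labels from one Bayes decoder for the pooled population. If stopping is chosen by arm to maximize pooled accuracy under a pooled budget, then $\Delta$ is at least the effect obtained by releasing after the free report.*

Part (b) explains an exact pattern in Table 20 of Anonymous (2027): in every natural design row, the lowest optimal effect equals the first call effect.

### 3.1 A tolerance for suboptimality

Fitted policies are not exactly optimal. For arbitrary policies $\sigma_0,\sigma_1$, let $\eta$ be the average of their regrets $L_d(\sigma_d)-R_d$, and let $\bar J$ be the average of $J(\sigma_0)$ and $J(\sigma_1)$.

**Theorem 3.3** (Sharp regret cost of a reversal). *On a single stream, under a balanced prevalence shift with $0<\delta\le1/3$, every pair of policies satisfies*
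$$\Delta\ge\delta\bar J-\frac{\eta}{2(1-\log2)\,\delta}.\tag{3}$$
*Hence a reversal requires $\eta>2(1-\log2)\bar J\delta^2$. There are examples with $\Delta<0$ along which $\delta\to0$, $\bar J\to1$, and $\eta/\delta^2\to2(1-\log2)$.*

For $\delta=.04$, the tolerance is about $.001\,\bar J$. To protect an effect half as large, the regret must be four times smaller.

## 4 Reversals from the choice of model

Throughout this section, the arms differ by a prevalence shift with $\delta>0$. Routing without stopping is then harmless as well. Suppose that every record receives the same number of equally priced calls. Let $t$ and $f$ be the true and false positive rates of $\sigma_1$ minus those of $\sigma_0$. Optimality gives $\pi_0t\le(1-\pi_0)f$ and $\pi_1t\ge(1-\pi_1)f$. Hence $t,f\ge0$ and $\Delta\ge\delta J(\sigma_0)\ge0$.

**Two calls suffice when the choices are combined.** We use the two period menu of Che & Mierendorff (2019). Model $M_x$ answers $x$ with probability $3/4$ when $X=x$, and answers $1-x$ in every other case. Its answer $x$ is therefore conclusive. Calls are independent given $X$ and cost $.1$ each. A policy may make at most two, switching models freely.

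Take $\pi_0=.48$ and $\pi_1=.52$. In arm 1, recursion (1) gives the following losses.

| First call | Remaining $(p_1,n_1)$ | Release | Call $M_0$ | Call $M_1$ | Total |
|---|---|---|---|---|---|
| $M_0$ | $(.52,.12)$ | $.12$ | $.094$ | $.184$ | $.194$ |
| $M_1$ | $(.13,.48)$ | $.13$ | $.181$ | $.0935$ | $.1935$ |

Releasing without a call loses $.48$. Arm 1 therefore calls $M_1$ up to twice and releases a positive share of $.4875$. By reflection, arm 0 calls $M_0$ and releases $.5125$. Accuracy is $.9675$ in both arms, and the true effect $+.04$ is reported as $-.025$.

**Low prices.** Conclusive answers are not essential. For the next result only, remove the call cap. The provider assigns a record to $M_0$ or $M_1$ and may then call that model repeatedly at price $c\,k(M)$. There is no free report, and policies stop when indifferent.

Given $X=x$, the answers of $M$ are independent with a law $Q^M_x$ of full support on a finite alphabet. Assume that the log likelihood ratio of each model is nonarithmetic, meaning that its values are not all integer multiples of one number. This holds for almost all answer laws. Define the cost per unit of evidence
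$$\nu_x(M)=\frac{k(M)}{\mathrm{KL}(Q^M_x\,\|\,Q^M_{1-x})}.$$

**Theorem 4.1** (Complementary models reverse small effects). *Suppose that $\nu_x(M_x)<\nu_x(M_{1-x})$ for $x=0,1$. Define $\pi_*$ and $\mu>0$ by*
$$\mu=\pi_*\{\nu_1(M_0)-\nu_1(M_1)\}=(1-\pi_*)\{\nu_0(M_1)-\nu_0(M_0)\}.$$
*There are prevalences $\pi(c)\to\pi_*$ as $c\downarrow0$ with the following property. For each fixed $t>0$, optimal policies for the arms $\pi(c)\mp tc/2$ give*
$$\delta=tc,\qquad \Delta=\{t-2\mu+o(1)\}\,c.$$
*In particular, for $t<2\mu$ the effect is reversed at every sufficiently small price.*

Both error rates are of order $c$, so the reversed effects are comparable to the entire labeling error. The arms must lie on opposite sides of the prevalence at which the provider changes model.

## 5 The largest reversal that computation can produce

We now allow every interface. Optimal labels have error at most $\min\{\pi_d,1-\pi_d\}$, which by itself gives $\Delta\ge-(1-2\delta)$. For a small effect this excludes almost nothing. The true limit is much smaller. Put
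$$\omega=1-\frac1{2\log2}=.2786\ldots$$

**Theorem 5.1** (Sharp limits on reversal). *Assume a prevalence shift with $\delta>0$ and an optimal policy in each arm.*

*(a) On every interface, $\Delta\ge-\omega(1-2\delta)$.*

*(b) If the shift is balanced and $\delta\le1/4$, the infimum of $\Delta$ over all interfaces and optima is*
$$D(\delta)=\delta-\frac{2\pi_0\{\log(1/\pi_1)-\pi_0\}}{\log(1+\pi_0^2/\pi_1^2)},\qquad \pi_0=\frac{1-\delta}2,\quad\pi_1=\frac{1+\delta}2.\tag{4}$$
*It is approached by interfaces with unique optima. Since $D(\delta)\to-\omega$ as $\delta\downarrow0$, the constant $\omega$ is sharp.*

*(c) For a balanced shift, some interface has optima with $\Delta<0$ if and only if $\delta<\delta_*$, where $\delta_*=.2346\ldots$ is the unique zero of $D$ in $(0,1)$.*

In the opening example, the released effect can approach $D(.04)\approx-.231$ and can go no lower. A reader who knows only that the arms differ by a prevalence shift and were optimized at common prices can exclude a positive effect when $\Delta\le-\omega$. No threshold closer to zero is valid.

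The bound exists because a provider can always stop. A route that is expensive on positives must keep charging after the record already looks positive, but at that point releasing one is cheap. To quantify this, set
$$u=\frac{\pi_0}{\pi_1},\qquad v=\frac{1-\pi_0}{1-\pi_1},\qquad\kappa=\frac uv,\qquad\ell=\log(1+\kappa),$$
so that $u<1<v$, $p_0=up_1$, and $n_0=vn_1$. Define
$$\varphi(y)=vy-(v-u)\log(1+y),\qquad B(p,R)=p\,\varphi(R/p),\qquad B(0,0)=0.$$

**Lemma 5.2** (Spending inequality). *Consider any interface and a prevalence shift with $\delta>0$. Let $\sigma$ be any policy started at $h$, with unnormalized loss $L_0(\sigma;h)$ in arm 0. Let $F^+$ and $F^-$ be the masses of its false positives and false negatives, measured in arm 1. Then*
$$L_0(\sigma;h)-B\big(p_1(h),R_1(h)\big)\ge(v-u)(\lambda F^+-\gamma F^-)\tag{5}$$
*with $\lambda=\log2$. If $\sigma$ is optimal in arm 0, then (5) also holds with $\lambda=\ell/\kappa$.*

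**Scope.** The results concern population effects, binary labels, and prices common to both arms. Separate budgets for the arms can create different implicit prices and are not covered. The extremal interfaces use history dependent answer laws and prices, and we do not claim that deployed systems approach them. Theorem 4.1 does not cover switching models within a record. One design rule follows from the results. A router fixed across arms turns any interface into a single stream, after which stopping and decoding can be optimized by arm without reversing a prevalence shift.

## A Related work

The question and the price formulation come from Anonymous (2027), who construct reversals with mirrored arms and characterize the displacements available to unrestricted stopping. That accurate classifiers can misestimate prevalence is older (Forman, 2008). Schultzberg (2026) shows how judge errors that depend on the arm reverse signs, and bounds the bias under an assumed limit on that dependence. Here the dependence is produced by optimization, and its limit is derived.

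The two stopping regions of a Bayes sequential test are intervals of the posterior (Wald & Wolfowitz, 1948; Arrow et al., 1949). Guo et al. (2026) obtain this structure for routed language models. The label order behind Corollary 3.2 can be derived from that classical argument, and we claim no new technique for it. The argument does not apply when the arms differ within classes, which is the case Theorem 3.1 resolves. Ekström & Wang (2022) study composite hypotheses under one prior. Describing a departure by the range of a density ratio follows sensitivity analysis (Rosenbaum, 1987).

Sequential choice among experiments goes back to Chernoff (1959). Che & Mierendorff (2019) show that a decision maker with moderate beliefs may seek conclusive evidence for the likelier state. The menu and the policy pattern in our two call example are theirs, and we add the consequence for a contrast. Li et al. (2026) use the ratios $\nu_x$ to select two specialist models that are asymptotically optimal for cost. Bayes risk calculations to order $o(c)$, as in Appendix F, go back to Lorden (1977).

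Proving a sharp inequality through a function that is monotone along every strategy is the method of Burkholder (1984). Signals that keep a decision maker indifferent about continuing appear in dynamic information design (Koh & Sanguanmoo, 2022). We know of no earlier version of condition (2), inequality (5), or the bounds in Theorems 3.3 and 5.1.

## B Proofs for ordered labels

*Proof of Theorem 3.1.* **(a) implies (b).** The first inequality in (2) says that $s:=a_1/b_1+a_1/b_0-2\ge0$. It implies $a_1/b_0\ge1+s$, so every density ratio is at most $b_1$. Using the optimal continuation of arm 0 in arm 1 gives $R_1\le b_1R_0$ at every history. Also $R_1\le n_1\le b_0n_0$. Therefore
$$a_1(n_0+R_0)-(n_1+R_1)\ge\Big(\frac{a_1}{b_0}-1\Big)n_1-\Big(1-\frac{a_1}{b_1}\Big)R_1\ge s\,n_1.\tag{6}$$

Let $V_d=p_d-R_d$ be the optimal gain over releasing zero. By (1), $V_d=\max\{0,\ p_d-n_d,\ W_d\}$, where the gain from an available call is
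$$W_d(h)=\sum_{h'}V_d(h')-k\,m_d(h)=\sum_{h'}\big[(1-k)V_d(h')-k\{n_d(h')+R_d(h')\}\big].$$
A call with $k>1$ has negative gain in both arms and can be ignored. We show $V_1\ge a_1V_0$ by backward induction. The induction hypothesis and (6) give the first bound below, and the definitions of $a_1$ and $b_0$ give the second:
$$W_1-a_1W_0\ge k\,s\,n_1,\qquad(p_1-n_1)-a_1(p_0-n_0)\ge(a_1-b_0)n_0.\tag{7}$$
Both right sides are nonnegative, which completes the induction.

Suppose that releasing zero at $h$ is optimal in arm 1. Then $V_1(h)=0$, so $V_0(h)=0$ and releasing zero is optimal in arm 0. Moreover $n_1(h)\ge p_1(h)$, so negatives have positive mass at $h$. If $s>0$, then (7) shows that no other action is optimal in arm 0.

Reflection turns the second inequality of (2) into the first. Hence, if releasing one is optimal in arm 0, it is optimal in arm 1, and uniquely so when that inequality is strict.

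Now run both policies on the same answers until one of them releases. If $\sigma_1$ releases zero or $\sigma_0$ releases one, the other policy does the same, by uniqueness or by strictness. Otherwise $\sigma_1$ releases one or $\sigma_0$ releases zero. In every case $G_0\le G_1$.

**(b) implies (c).** We have $\Delta-\Delta(\sigma_0)=\mathbb E_1(G_1-G_0)$ and $\Delta-\Delta(\sigma_1)=\mathbb E_0(G_1-G_0)$.

**(c) implies (a).** By reflection, suppose that the first inequality fails, so $a_1/b_1+a_1/b_0<2$. Choose positive states $z,z'$ with ratios $a_1,b_1$ and a negative state $z''$ with ratio $b_0$. The free report will identify the state, except that the chosen states sometimes produce a common report $*$.

If $a_1<b_0$, let $z$ and $z''$ produce $*$ with probabilities such that $1<p_0(*)/n_0(*)<b_0/a_1$, and offer no calls. After $*$, arm 0 releases one and arm 1 releases zero.

If $a_1\ge b_0$, then $b_1>a_1$ and $z\ne z'$. For small $\epsilon,\xi>0$, give $z,z',z''$ the arm 1 masses $\epsilon\xi$, $\epsilon(1-2\xi)$, $\epsilon$ at $*$. Offer one call there, which reveals whether the state is $z$. Both arms strictly prefer label zero unless $z$ is revealed. The gains from the call per unit mass, before its price, are
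$$g_1=\frac{\xi}{2-\xi},\qquad g_0=\frac{\xi/a_1}{\xi/a_1+(1-2\xi)/b_1+1/b_0}.$$
As $\xi\downarrow0$, the ratio $g_0/g_1$ tends to $2/(a_1/b_1+a_1/b_0)>1$. Choose a price strictly between $g_1$ and $g_0$. Then only arm 0 buys the call.

In both cases the optima are unique and $G_0\ge G_1$, strictly with positive probability. Thus (c) fails. ∎

*Proof of Corollary 3.2.* For (a), apply Theorem 3.1 to arm 0 and the pooled population, and then to the pooled population and arm 1. The label $\bar G$ of $\bar\sigma$ satisfies $G_0\le\bar G\le G_1$, so $\Delta\ge\Delta(\bar\sigma)=\delta J(\bar\sigma)\ge0$.

For (b), the budget problem is a finite linear program. By duality there is a $c\ge0$ such that every solution maximizes accuracy minus $c$ times spending in each arm. Consider a history with decoded label zero and any continuation from it. Let $T_x$ be its mass of released ones and $K_x$ its spending, both computed given $X=x$. Its gain over stopping at prevalence $\pi$ is
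$$\pi(T_1-cK_1)-(1-\pi)(T_0+cK_0).$$
Suppose that the continuation is optimal at $\pi$ and that stopping is optimal at some $\pi'>\pi$. The gain is nonnegative at $\pi$ and nonpositive at $\pi'$, which forces $T_0+cK_0=0=T_1-cK_1$.

If $c=0$, this says that $T_0=T_1=0$. If $c>0$, no call is bought, because a Bayes label of zero implies that negatives are present. Either way the continuation releases zero. Reflection and the first release argument above give $G_0\le\bar G\le G_1$, where $\bar\sigma$ now solves the same priced problem at prevalence one half.

At that prevalence, $J$ equals twice the accuracy minus one. Since $\bar\sigma$ is at least as accurate as immediate release, the claim follows. ∎

## C The spending inequality and its extremal search

*Proof of Lemma 5.2.* Write $p,n,R$ for the arm 1 quantities. The derivative
$$\varphi'(y)=\frac{u+vy}{1+y}$$
is positive and increasing. Hence $B$ is increasing in $R$. It is also convex and homogeneous of degree one, and therefore subadditive.

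Consider any call at $h$, and put $\bar R=\sum_{h'}R(h')$. By (1), $R(h)\le n$ and $R(h)\le\bar R+k(p+n)$. On $[0,n]$, the derivative of $B(p,\cdot)$ is at most $(up+vn)/(p+n)$. It follows that
$$B(p,R(h))\le B(p,\bar R)+k(up+vn)\le\sum_{h'}B\big(p(h'),R(h')\big)+k\,m_0(h).\tag{8}$$
If $p=0$, all the optimal losses vanish and (8) is immediate. The same inequality holds across the free report with $k=0$, so $h$ may also be the empty history.

By linearity we may take $\sigma$ to be deterministic. Summing (8) over its calls shows that the left side of (5) is at least the sum, over its releases, of the arm 0 error mass minus $B(p,R)$. At each release, $R\le\min\{p,n\}$. Since
$$B(p,p)=up+(v-u)\gamma p,\tag{9}$$
a release of zero contributes at least $-(v-u)\gamma p$.

A release of one with $n\le p$ contributes at least
$$vn-B(p,n)=(v-u)\,p\log(1+n/p)\ge(v-u)\,n\log2,$$
by concavity of the logarithm. With $n>p$, it contributes at least $v(n-p)+(v-u)p\log2\ge(v-u)n\log2$.

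If $\sigma$ is optimal in arm 0, it releases one only when $n/p\le\kappa$. On that range, $p\log(1+n/p)\ge n\ell/\kappa$. ∎

**The refutation search.** Start from a history with $y=n_1/p_1\le1$, and fix a decreasing grid from $y$ to some $y_*\ge0$. The call from a grid point $s$ to the next point $s'$ refutes a negative record with probability $1-s'/s$ and never refutes a positive one. Its price is $(s-s')/(1+s)$. A refutation ends the search. We use three properties.

1. In arm 1, each call costs $p_1(s-s')$, exactly the negative mass it removes. By backward induction, $R_1=n_1$ at every unrefuted history of the search.
2. In arm 0, the call costs $p_1(s-s')\varphi'(s)$, strictly less than the negative mass $vp_1(s-s')$ it removes. Running to the end is therefore strictly better than releasing one earlier.
3. Suppose that arm 0 runs to the end and labels exactly the unrefuted records one. As the mesh tends to zero, its loss tends to
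$$p_1\{\varphi(y)-\varphi(y_*)+vy_*\}=p_1\{\varphi(y)+(v-u)\log(1+y_*)\}.\tag{10}$$

## D Proof of the sharp limits on reversal

*Proof of Theorem 5.1.* Let $R(\pi)$ be the optimal loss at prevalence $\pi$. It is a minimum of finitely many affine functions, and $0\le R(\pi)\le\min\{\pi,1-\pi\}$. Write the line through $(\pi_0,R_0)$ and $(\pi_1,R_1)$ as $\pi e_1+(1-\pi)e_0$, so that
$$e_1=\{(1-\pi_0)R_1-(1-\pi_1)R_0\}/\delta.$$
Let $\mathrm{FP}_d$ and $\mathrm{FN}_d$ be the error masses of $\sigma_d$ in its own arm. Then
$$\delta-\Delta=U-W,\qquad U=\mathrm{FP}_0+\mathrm{FN}_1,\quad W=\mathrm{FN}_0+\mathrm{FP}_1.$$

Apply Lemma 5.2 to $\sigma_0$ at the empty history, where $F^+=\mathrm{FP}_0/v$ and $F^-=\mathrm{FN}_0/u$. Multiply by $u/(v-u)$ and use $v-u=\delta/\{\pi_1(1-\pi_1)\}$. This gives (11), and reflection gives (12):
$$\ell\,\mathrm{FP}_0-\gamma\,\mathrm{FN}_0\le\pi_0\Big\{\log\Big(1+\frac{R_1}{\pi_1}\Big)-e_1\Big\},\tag{11}$$
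$$\ell\,\mathrm{FN}_1-\gamma\,\mathrm{FP}_1\le(1-\pi_1)\Big\{\log\Big(1+\frac{R_0}{1-\pi_0}\Big)-e_0\Big\}.\tag{12}$$

**Part (a).** Apply (11) with $\pi_1$ replaced by any $\pi\in(\pi_0,\pi_1)$. By concavity of $R$, the new line has slope at least that of the old one, so its value at one is at least $e_1$. Let $\pi\downarrow\pi_0$. Then $\ell\to\log2>\gamma$, and hence
$$(\log2)(\mathrm{FP}_0-\mathrm{FN}_0)\le\pi_0\{\log(1+R_0/\pi_0)-e_1\}\le\pi_0\big(\log2-\tfrac12\big)+\tfrac12R_0-\pi_0e_1.$$
The last step uses the tangent to $\log(1+t)$ at $t=1$. Add the reflected inequality and substitute $R_d=\pi_de_1+(1-\pi_d)e_0$ to obtain
$$(\log2)(\delta-\Delta)\le(1-\delta)\big(\log2-\tfrac12\big)+\delta\,\frac{e_0+e_1}2.$$

The number $(e_0+e_1)/2$ is the value of the line at one half, and it is at most one half. If $\pi_0\le1/2\le\pi_1$, this follows from concavity. If $\pi_1<1/2$, the line is at least $R(0)=0$ at zero and at most $\pi_1$ at $\pi_1$, so it does not exceed the diagonal beyond $\pi_1$. The case $\pi_0>1/2$ is the reflection. Therefore $\delta-\Delta\le(1-\delta)\omega+\delta(1-\omega)$, which is (a).

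**The lower bound in (b).** Under balance, $e_0+e_1=R_0+R_1$. The function $r\mapsto\log(1+r/\pi_1)-r$ is maximized at $r=\pi_0$, where it equals
$$g:=-\log(1-\pi_0)-\pi_0.$$
Adding (11) and (12) gives
$$\ell U-\gamma W\le2\pi_0g.\tag{13}$$
Whenever $\ell\ge\gamma$, this implies $\Delta\ge\delta-2\pi_0g/\ell=D(\delta)$. For $\delta\le1/4$, we have $\ell\ge\log(34/25)>.307>\gamma$.

**Sharpness in (b).** Here $v=1/u$, $\kappa=u^2$, and the initial ratio $n_1/p_1$ is $u$. Fix $0<\theta<g/\ell$. This ratio is below one because $g\le\log2-1/2<\ell$.

The interface has an empty free report and two routes, and the first call commits a record to one of them. Route 0 is a refutation search from $u$ to $0$ with a grid point $y_*$ slightly below $\kappa$. The answer that reaches $y_*$ also contains an independent coin toss, which ends the search with probability $\theta$. The coin does not affect properties 1 and 2. Route 1 is the reflection of route 0.

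Since $1-u=(v-u)\pi_0$ and $1+u=1/\pi_1$, we have $\varphi(u)=u-(v-u)g$. By (10), as the mesh vanishes and $y_*\uparrow\kappa$, the loss in arm 0 from completing route 0 tends to
$$\pi_1\{\varphi(u)+\theta(v-u)\ell\}=\pi_0+\pi_1(v-u)(\theta\ell-g)<\pi_0.$$
Choose the grid so that the actual loss is below $\pi_0$.

Before the coin, the loss from completing the route decreases along the search, whereas releasing zero always loses $\pi_0$. After the coin, releasing one on an unrefuted record is strictly better than releasing zero, since $y_*<\kappa$. Together with property 2, this shows that completing the route is the unique best use of it in arm 0.

By the reflection of property 1, any use of route 1 loses at least $\pi_0$ in arm 0, as does immediate release. Thus arm 0 uniquely completes route 0, with $\mathrm{FN}_0=0$ and $\mathrm{FP}_0=\theta vy_*\pi_1\to\theta\pi_0$. Arm 1 behaves in the reflected way, so $\Delta\to\delta-2\theta\pi_0$. Letting $\theta\uparrow g/\ell$ gives (4).

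**Part (c).** From $\delta=\pi_1^2(1-\kappa)$ and $\pi_0^2=\kappa\pi_1^2$,
$$1-\frac{D(\delta)}{\delta}=2\cdot\frac g{\pi_0}\cdot\frac{\kappa}{\log(1+\kappa)}\cdot\frac1{1-\kappa}.$$
Each of the three nonconstant factors is positive and strictly increasing in $\pi_0$. The product diverges as $\delta\downarrow0$ and is below $.93$ at $\delta=1/4$. Hence $D$ has one zero $\delta_*<1/4$, is negative before it, and is positive after it. Evaluation gives $.2346<\delta_*<.2347$.

Part (b) now settles $\delta\le1/4$, and part (a) settles $\delta\ge1/2$. Between these values, (13) gives $\Delta\ge D(\delta)>0$ if $\ell\ge\gamma$. If $\ell<\gamma$, use $U+W\le R_0+R_1\le1-\delta$ and the identity
$$(\ell+\gamma)(U-W)=2(\ell U-\gamma W)+(\gamma-\ell)(U+W)$$
to obtain
$$(\ell+\gamma)\Delta\ge\ell-\gamma(1-2\delta)-4\pi_0g.$$
The function $\ell=\log\{2(1+\delta^2)/(1+\delta)^2\}$ is convex in $\delta\in[0,1]$. It therefore lies above its tangent $\log(5/4)-\frac9{10}(\delta-\frac13)$. Substituting this tangent leaves a concave lower bound, because $\pi_0g=\sum_{j\ge2}\pi_0^{j+1}/j$ is convex. That bound exceeds $.002$ at $\delta=1/4$ and $.035$ at $\delta=1/2$. Hence $\Delta>0$. ∎

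## E Proof of the regret bound

*Proof of Theorem 3.3.* Let $\bar P=(P_0+P_1)/2$, and run both policies on the same answers. Under balance, expansion in true and false positive rates gives
$$\Delta=\delta\bar J+\mathbb E_{\bar P}(G_1-G_0).$$
It therefore suffices to prove $\bar P(G_0>G_1)\le\eta/(2\gamma\delta)$. Conditioning on the policy seeds lets us assume that both policies are deterministic.

Consider the histories $h$ at which the first of the two policies releases, and put $\eta_d(h)=L_d(\sigma_d;h)-R_d(h)$. Replacing all continuations from these histories by optimal ones cannot lower the loss below $R_d$. Thus
$$\sum_h\{\eta_0(h)+\eta_1(h)\}\le2\eta.$$
The event $G_0>G_1$ requires that, at $h$, either $\sigma_1$ releases zero or $\sigma_0$ releases one.

In the first case, write $p=p_1(h)$. Then $\eta_1(h)=p-R_1(h)$ and $\eta_0(h)\ge L_0(\sigma_0;h)-up$. Since $\varphi'\le(u+v)/2$ on $[0,1]$, equation (9) gives
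$$B(p,R_1(h))\ge up+(v-u)\gamma p-\tfrac12(u+v)\eta_1(h).$$
Applying Lemma 5.2 to $\sigma_0$ yields
$$\eta_0(h)+\tfrac12(u+v)\eta_1(h)\ge(v-u)\{\gamma(p-F^-)+F^+\log2\}.$$

Arm 1 weights positives by $1+\delta$ and negatives by $1-\delta$ relative to $\bar P$. For $\delta\le1/3$, we have $(1-\delta)\log2\ge(1+\delta)\gamma$. The expression in braces is therefore at least $\gamma(1+\delta)\bar P(h,\,G_0=1)$. Also
$$v-u=\frac{4\delta}{1-\delta^2},\qquad1\le\frac{u+v}2=\frac{1+\delta^2}{1-\delta^2}\le\frac{1+\delta}{1-\delta^2}.$$
Hence $\eta_0(h)+\eta_1(h)\ge4\gamma\delta\,\bar P(h,\,G_0>G_1)$. The second case is the reflection of the first. Summing over $h$ proves (3).

For sharpness, let the free report reveal $X$ except at one history with $p_1=n_1=\rho$. There, offer a refutation search from $1$ to $0$. Arm 1 releases zero, which is optimal by property 1. The proof of Theorem 3.1 shows that releasing zero is then optimal in arm 0, with loss $u\rho$.

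Let arm 0 complete the search instead, so that it makes no errors. Then $\Delta=\delta-\rho$ and $\bar J=1-\rho/(2\pi_1)$. By (9) and (10), as the mesh vanishes,
$$\eta\to\tfrac12(v-u)\gamma\rho=\frac{2\gamma\delta\rho}{1-\delta^2}.$$
Take $\rho=\delta+\delta^2$ and sufficiently fine meshes, and let $\delta\downarrow0$. ∎

## F Proof of reversal at low prices

We use two classical facts about one model. First, the Bayes rule that stops when indifferent is a sequential probability ratio test (Wald & Wolfowitz, 1948; Arrow et al., 1949). It releases one when the log likelihood ratio reaches a level $s_1$, and zero when it reaches a level $-s_0$.

Second, let $\tau$ be the number of calls of such a test, and put $I_x=\mathrm{KL}(Q_x\|Q_{1-x})$. For bounded nonarithmetic increments, there are constants $\zeta_x>0$ and $\rho_x$ such that, as $s_0,s_1\to\infty$ with $s_0/s_1\to1$,
$$\Pr(G=x\mid X=1-x)=\{\zeta_x+o(1)\}e^{-s_x},\qquad I_x\,\mathbb E[\tau\mid X=x]=s_x+\rho_x+o(1).\tag{14}$$
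These are the standard renewal expansions (Woodroofe, 1982; Siegmund, 1985).

*Proof of Theorem 4.1.* Fix a model. All estimates below are uniform for $\pi$ in a compact neighborhood of $\pi_*$ inside $(0,1)$.

A test with a fixed number of calls has loss $O(c\log(1/c))$ uniformly over priors. The optimum therefore stops only when its posterior error is $O(c\log(1/c))$. It must stop once that error is below the price of a call. Thus $s_x\sim\log(1/c)$, and (14) applies.

Put $w_1=\pi$ and $w_0=1-\pi$, and define
$$y_x=\frac{w_{1-x}\zeta_xe^{-s_x}}{c\,w_x\nu_x}.$$
By (14), the loss of the test equals
$$c\sum_xw_x\nu_x(y_x-1-\log y_x)+o(c)(1+y_0+y_1)$$
plus a term that does not depend on the levels. Compare the optimum with the test that has $y_0=y_1=1$. The function $y-1-\log y$ is nonnegative, vanishes only at one, diverges at zero, and grows linearly. Optimality therefore forces $y_0,y_1\to1$. Consequently,
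$$\mathrm{FP}=c\{\pi\nu_1+o(1)\},\qquad\mathrm{FN}=c\{(1-\pi)\nu_0+o(1)\},\tag{15}$$
and the loss conditional on $X=x$ is $\{\nu_x+o(1)\}\,c\log(1/c)$.

Let $R^M(\pi)$ be the optimal loss with model $M$. It is concave, and the conditional loss on positives minus that on negatives is a supergradient. Hence
$$\frac{R^{M_0}(\pi)-R^{M_1}(\pi)}{c\log(1/c)}\longrightarrow\pi\{\nu_1(M_0)-\nu_1(M_1)\}-(1-\pi)\{\nu_0(M_1)-\nu_0(M_0)\},$$
and the derivatives converge uniformly wherever both losses are differentiable. The limit has positive slope and vanishes at $\pi_*$. For small $c$, the difference is thus strictly increasing on the neighborhood and has a unique zero $\pi(c)\to\pi_*$.

Arm 0 therefore uses $M_0$ and arm 1 uses $M_1$. By (15),
$$\Delta-\delta=c\big[\pi_*\{\nu_1(M_1)-\nu_1(M_0)\}-(1-\pi_*)\{\nu_0(M_1)-\nu_0(M_0)\}+o(1)\big]=\{-2\mu+o(1)\}\,c.\qquad∎$$
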